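# Exact minimax risk of intensity estimation from noisy observations of a Poisson process under unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity of a Poisson process on the circle is to be estimated from $n$ realizations with randomly displaced points and from $m$ observations of the unknown error distribution. Kroll determined the minimax risk up to constant factors. We determine it up to a factor $1+o(1)$. If the error sample is the limiting one, the answer holds under abstract smoothness conditions and is given by a nonlinear scalar problem, the estimation of the reciprocal of a complex Gaussian mean. For Sobolev intensities and ordinary smooth errors we treat every relation between $n$ and $m$, with an extra condition on the error class in one boundary regime. Outside that regime the exact risk is attained without knowledge of the intensity class. Adaptation to the error class as well preserves the rate, but in general cannot preserve the constant.

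## 1. Introduction

The positions of the points of a point process are often recorded with error. For Poisson data, recovering the intensity of the hidden process is then a Poisson inverse problem [AB06]. We work in the circular model of Kroll [Kr19]. Each point of $n$ independent Poisson processes on $[0,1)$ with intensity $\lambda$ is shifted modulo 1 by an independent error with unknown density $f$. One observes the resulting processes $N_1,\dots,N_n$ and an independent sample $Y_1,\dots,Y_m$ from $f$.

Kroll showed that the minimax risk satisfies
$$R_{n,m}\asymp\Psi_n+\Phi_m,\tag{1}$$
with rates $\Psi_n,\Phi_m$ recalled below. He also gave data-driven estimators that attain this order in the standard examples, up to logarithmic factors. Related rate results for density deconvolution are in [Ne97, Jo09, JS13, JL21], and for noisy operators in [HR08].

Exact constants go back to Pinsker [Pi80]; for inverse problems with a known operator see [CT02]. For an unknown operator, the closest results we know are those of Efromovich [Ef97] on supersmooth circular errors and of Cavalier and Hengartner [CH05] on noisy singular values. Their sharp statements concern situations in which estimating the operator costs nothing to first order. We are not aware of an exact constant when this cost matters.

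We replace (1) by asymptotic equalities.

* If $\Phi_m$ dominates, the factor $\min(1,1/(m\alpha_j))$ in its definition is replaced by the value of a scalar minimax problem (Theorem 1).
* For polynomial sequences we also treat the cases where $\Psi_n$ is comparable to $\Phi_m$ or larger (Theorems 2 and 3).
* Outside one critical regime, the exact risk is attained adaptively in the intensity class (Theorem 4).
* A fully data-driven estimator attains (1) without logarithmic loss, and attains the exact constant in two regimes (Theorem 5). In a third regime no fully data-driven estimator can attain it (Theorem 6).

Several ingredients are borrowed. Hypotheses that leave $\lambda\star f$ unchanged appear in [Ne97, Jo09, Kr19]. Product priors that satisfy the smoothness constraint on average come from [Pi80, DJ94], and blockwise shrinkage from [EP84, CT02]. The martingale step in Lemma 11 is modelled on the pinning argument of [Mo08].

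Section 2 describes the method, Section 3 contains the minimax theory and Section 4 treats adaptation. Proofs are in Appendices A and B.

## 2. Methodology

### 2.1. Notation

Let $\mathbf e_j(t)=e^{2\pi ijt}$. For $g\in\mathbb L^2([0,1))$ write $g_j=\int g\,\mathbf e_{-j}$ and $\|g\|_\omega^2=\sum_j\omega_j|g_j|^2$. The Toeplitz matrix $(g_{i-i'})_{i,i'\le L}$ is denoted by $T_L(g)$. When we prescribe a Fourier coefficient at $j>0$, the coefficient at $-j$ is its conjugate.

We write $\mathcal{CN}(0,\Sigma)$ for the circularly symmetric complex normal law with covariance $\Sigma$, and $\operatorname{mmse}(\theta\mid X)=\mathbb E\|\theta-\mathbb E[\theta\mid X]\|^2$. Limits are taken along arbitrary sequences with $n,m\to\infty$. Constants $C$ do not depend on $n,m,\lambda,f$.

### 2.2. The minimax point of view

As in [Kr19], let
$$\Lambda=\Lambda_\gamma^r=\{\lambda\ge0:\|\lambda\|_\gamma^2\le r\},\qquad \mathcal F=\mathcal F_\alpha^d=\{f\ge0:f_0=1,\ d^{-1}\le|f_j|^2/\alpha_j\le d\ \ \forall j\},$$
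$$R_{n,m}=\inf_{\tilde\lambda}\sup_{\lambda\in\Lambda,\,f\in\mathcal F}\mathbb E\|\tilde\lambda-\lambda\|_\omega^2 .$$
An estimator is *efficient* if its maximum risk is $(1+o(1))R_{n,m}$. We may restrict attention to real-valued estimators. By Jensen's inequality we may also allow randomized ones.

### 2.3. Sequence space representation

Each $N_i$ is a Poisson process with intensity $\ell=\lambda\star f$, and $\ell_j=\lambda_jf_j$. The unbiased estimators
$$\hat\ell_j=\frac1n\sum_i\int\mathbf e_{-j}\,dN_i,\qquad \hat f_j=\frac1m\sum_i\mathbf e_{-j}(Y_i)$$
have variances $\lambda_0/n$ and $(1-|f_j|^2)/m$. If $\hat\psi_j$ estimates $1/f_j$ from the error sample, independence gives
$$\mathbb E|\hat\ell_j\hat\psi_j-\lambda_j|^2=|\lambda_j|^2\,\mathbb E|f_j\hat\psi_j-1|^2+\frac{\lambda_0}{n}\,\mathbb E|\hat\psi_j|^2.\tag{2}$$

### 2.4. Estimation of the reciprocal coefficients

The first term of (2) suggests a scalar problem. Let $A=\{b\in\mathbb C:d^{-1}\le|b|^2\le d\}$ and $Z\sim\mathcal{CN}(0,1)$, and define
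$$\varrho(t)=\inf_\delta\sup_{b\in A}\mathbb E\big|b\,\delta(\sqrt t\,b+Z)-1\big|^2,\qquad t\ge0 .$$
Lemma 7 shows that $\varrho(t)\asymp\min(1,1/t)$. It also constructs estimators $\hat\psi_j^*$, which use $\alpha$ and $d$, such that uniformly in $j\ne0$ and $f\in\mathcal F$
$$|\hat\psi_j^*|^2\le d/\alpha_j,\qquad \mathbb E|f_j\hat\psi^*_j-1|^2\le(1+o(1))\,\varrho(m\alpha_j).\tag{3}$$
When $\alpha$ and $d$ are unknown we use $\hat\psi_j^\circ=\hat f_j^{-1}\mathbf 1\{|\hat f_j|^2\ge1/m\}$, as in [Ne97, Kr19]. In both cases $\hat\psi_0=1$.

## 3. Minimax theory

### 3.1. Model assumptions

**Assumption A.** The sequences $\gamma,\alpha,\omega$ are positive, symmetric and equal to 1 at $j=0$. Moreover $1\le\gamma_j\to\infty$ and $\sum_j\alpha_j<\infty$, and both $\alpha_j$ and $c_j:=\omega_j/\gamma_j$ are non-increasing in $j\ge0$.

**Assumption B.** $d\ge4$, and some $g\in\mathcal F$ has $\inf g>0$ and $|g_j|\le d^{-1/4}/2$ for $j\ne0$.

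Apart from $d\ge4$, both assumptions follow from those of the lower bounds in [Kr19]. Indeed, condition (C3) there provides $f\in\mathcal F_\alpha^{\sqrt d}$ with $f\ge1/2$. Then $|f_j|\le1/2$ for $j\neq0$, and one may take $g=1+d^{-1/4}(f-1)$. The rates in (1) are
$$\Psi_n=\min_{k\ge0}\max\Big\{c_k,\sum_{|j|\le k}\frac{\omega_j}{n\alpha_j}\Big\},\qquad \Phi_m=\max_{j\ge1}c_j\min\Big(1,\frac1{m\alpha_j}\Big).$$

### 3.2. The exact risk for a small error sample

**Theorem 1.** *Let Assumptions A and B hold. Suppose that $c_{j+1}/c_j\to1$ and $\sup_{j\ge1}c_j/\alpha_j=\limsup_{j\to\infty}c_j/\alpha_j$. If $\Psi_n=o(\Phi_m)$, then*
$$R_{n,m}\sim r\,\Phi_m^*,\qquad \Phi_m^*:=\sup_{j\ge1}c_j\,\varrho(m\alpha_j).$$

The condition on $c_j/\alpha_j$ holds whenever $\Phi_m$ is slower than $1/m$, since both sides are then infinite. No further regularity of $\alpha$ is needed.

### 3.3. Examples of exact constants

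For $c_j=|j|^{-2q}$ and $\alpha_j=e^{-2a|j|}$ one finds $\Phi_m^*\sim(\log m/2a)^{-2q}$.

From now on, except in Theorem 1 and Lemmas 7–9, we consider the *polynomial scenario*
$$\omega_j=|j|^{2s},\quad\gamma_j=|j|^{2p},\quad\alpha_j=|j|^{-2a}\quad(j\ne0),\qquad 0\le s<p,\quad p,a>\tfrac12,\quad d\ge16.$$
The last three restrictions are implied by the conditions of [Kr19]; in particular (C3) forces $d^{-1/2}\le|f_1|^2\le1/4$. The sequence $2,1,2^{-a},3^{-a},\dots$ is convex and tends to zero, so its cosine series is non-negative [Zy59, Ch. V, §1]. Hence
$$g^{(c)}:=1+c\sum_{j\ne0}|j|^{-a}\mathbf e_j\ge1-2c\qquad(c>0),$$
and Assumption B holds with $c=d^{-1/2}$. Put
$$q=p-s,\qquad D=2s+2a+1,\qquad k=n^{1/(2q+D)},\qquad \tau_{n,m}=k^a/\sqrt m .$$
Then $\Psi_n\asymp k^{-2q}=k^D/n$ and $\Phi_m\asymp m^{-\min(q/a,1)}$. Define
$$V(\lambda,f)=\sum_{j\ne0}\omega_j|\lambda_j|^2(|f_j|^{-2}-1),\qquad \bar V(\lambda)=\sum_{j\ne0}\omega_j|\lambda_j|^2(d/\alpha_j-1),$$
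and Pinsker's function
$$\begin{aligned}P(\mu,u)&=\inf_{y>0}\Big\{uy^{-2q}+2d\mu\int_0^yx^{D-1}\big(1-(x/y)^q\big)^2dx\Big\}\\&=\frac{D+2q}{D}\,u^{\frac D{D+2q}}\Big(\frac{2qd\mu}{(D+q)(D+2q)}\Big)^{\frac{2q}{D+2q}}.\end{aligned}\tag{4}$$

**Theorem 2.** *In the polynomial scenario the following hold.*

*(a) If $q>a$, then for every relation between $n$ and $m$,*
$$R_{n,m}\sim\sup_{\lambda\in\Lambda}\Big\{\frac{\bar V(\lambda)}m+k^{-2q}P\big(\lambda_0,\,r-\|\lambda\|_\gamma^2\big)\Big\}.$$

*(b) If $q\le a$ and $\tau_{n,m}\to0$, then $R_{n,m}\sim k^{-2q}\max_{0\le\mu\le\sqrt r}P(\mu,r-\mu^2)$.*

*(c) If $q\le a$ and $\tau_{n,m}\to\infty$, then $R_{n,m}\sim r\,m^{-q/a}\sup_{t>0}t^{q/a}\varrho(t)$. For $q=a$ this equals $rd/m$.*

Part (b) is the expected Pinsker formula and is included for completeness. In (a) the two sources of error compete for the radius $r$, so their worst-case contributions do not simply add.

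### 3.4. The critical regime

It remains to consider $q\le a$ and $\tau_{n,m}\to\tau\in(0,\infty)$. Both samples are then limiting at the same frequencies. For $x>0$ and $(\theta,b)\in\mathbb C^L\times A^L$ consider the observations
$$X=(\theta_ib_i)_{i\le L}+x^a\xi,\qquad X'=b+\tau x^a\xi',\tag{5}$$
with independent $\xi\sim\mathcal{CN}(0,T_L(\lambda\star f))$ and $\xi'\sim\mathcal{CN}(0,T_L(f))$. For a finitely supported prior $\Pi$ on $(\theta,b)$ let $M_x(\Pi)=\operatorname{mmse}(\theta\mid X,X')$, and set
$$Q_L(x,e)=\frac1L\sup\big\{M_x(\Pi):\max_i\mathbb E|\theta_i|^2\le e\big\},\qquad Q=Q_{\lambda,f}=\inf_LQ_L .$$
Let $\chi=\tau^2$ if $q=a$ and $\chi=0$ if $q<a$; terms multiplied by $\chi=0$ are omitted. Define
$$K(\tau)=\sup\Big\{2\int_0^\infty x^{2s}Q_{\lambda,f}(x,e(x))\,dx+\chi\big(V(\lambda,f)+d\,u\big)\Big\}.$$
The supremum runs over $(\lambda,f)\in\Lambda\times\mathcal F$, numbers $u\ge0$, and step functions $e\ge0$ with compact support in $(0,\infty)$, subject to $\|\lambda\|_\gamma^2+u+2\int x^{2p}e(x)\,dx\le r$.

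**Theorem 3.** *Let $q\le a$ and $\tau_{n,m}\to\tau\in(0,\infty)$. Assume that $a>1$ and $\sqrt d>2\sum_{j\ge1}j^{-a}$, which is automatic for $a\ge2$. Then $k^{2q}R_{n,m}\to K(\tau)$.*

By (1), $K(\tau)$ is positive and finite. We have no closed form for it, and we leave the critical regime open when the extra assumption fails.

## 4. Adaptive estimation

Let $B_i=\{j:i^2\le|j|<(i+1)^2\}$ for $i\ge0$. For a set $S$ of frequencies write $\|h\|_S^2=\sum_{j\in S}\omega_j|h_j|^2$. Given $\hat\psi$, put $U_j=\hat\ell_j\hat\psi_j$ and
$$v_i=\frac1n\sum_{j\in B_i}\omega_j|\hat\psi_j|^2,\qquad u_i=\frac1n\max_{j\in B_i}\omega_j|\hat\psi_j|^2,\qquad \hat w_i=\Big(1-\frac{\hat\ell_0v_i+|B_i|^{3/4}u_i}{\|U\|_{B_i}^2}\Big)_+,$$
with $\hat w_i=0$ if $\|U\|_{B_i}=0$. The estimator is
$$\hat\lambda=\sum_{0\le i\le n^{1/4}}\hat w_i\sum_{j\in B_i}U_j\mathbf e_j .$$
We call it $\hat\lambda^*$ if $\hat\psi=\hat\psi^*$, and $\hat\lambda^\circ$ if $\hat\psi=\hat\psi^\circ$.

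### 4.1. Partially adaptive estimation

The estimator $\hat\lambda^*$ uses the error class but neither $p$ nor $r$.

**Theorem 4.** *The estimator $\hat\lambda^*$ is efficient in each of the cases (a), (b), (c) of Theorem 2.*

### 4.2. Fully adaptive estimation

The estimator $\hat\lambda^\circ$ uses none of $p,r,a,d$.

**Theorem 5.** *In the polynomial scenario the maximum risk of $\hat\lambda^\circ$ is $O(\Psi_n+\Phi_m)$. In cases (a) and (b) of Theorem 2, $\hat\lambda^\circ$ is efficient.*

For comparison, the fully adaptive bound in [Kr19] contains the term $(m/\log m)^{-q/a}$. The next theorem shows that efficiency cannot be extended to case (c) with $q<a$.

**Theorem 6.** *Let $q<a$ and $\tau_{n,m}\to\infty$. Suppose that $\tilde\lambda$ is efficient over $\Lambda_\gamma^r\times\mathcal F_\alpha^d$ for one $d\ge16$ and all $r>0$. Then, for all sufficiently large $d'$ and all $r>0$, the ratio of its maximum risk over $\Lambda_\gamma^r\times\mathcal F_\alpha^{d'}$ to the minimax risk of that class has lower limit at least $c\,(d')^{1-q/a}$. Here $c>0$ depends only on $d$ and $q/a$.*

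We do not decide whether efficient adaptation is possible in the critical regime, or whether efficient full adaptation is possible in case (c) with $q=a$.

## Appendix A. Proofs of Section 3

It suffices to prove each asymptotic statement along a subsequence of any given subsequence, and we pass to subsequences freely.

### A.1. Proof of Theorem 1

*Upper bound.* Let $k^*$ attain the minimum in $\Psi_n$. By (2) and (3), the estimator $\sum_{|j|\le k^*}\hat\ell_j\hat\psi_j^*\mathbf e_j$ has risk at most $(1+o(1))r\Phi_m^*+(d\sqrt r+r)\Psi_n$. This suffices because $\Phi_m^*\asymp\Phi_m$.

*Choice of frequencies.* For fixed $j$, Lemma 7 gives $mc_j\varrho(m\alpha_j)\to dc_j/\alpha_j$. By the condition on $c_j/\alpha_j$, deleting finitely many $j$ therefore does not change $\Phi_m^*$ asymptotically. So there are $j_0=j_0(m)\to\infty$ with
$$c_{j_0}\varrho(m\alpha_{j_0})\sim\Phi_m^*.\tag{6}$$
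Since $c_{j+1}/c_j\to1$ and $\varrho(m\alpha_j)$ is non-decreasing in $j$, (6) persists when $j_0$ is increased by an amount tending to infinity slowly enough.

Along a subsequence, $m\alpha_{j_0+h}\to t_h\in[0,\infty]$ for each $h\ge0$, and $t_h\downarrow t$ for some $t\in[0,\infty]$. After a slow increase of $j_0$ we may thus assume that $m\alpha_{j_0+h}\to t$ for every fixed $h\ge0$. If $t>0$, then $\alpha_{j_0+h}/\alpha_{j_0}\to1$. This is clear for finite $t$. For $t=\infty$ it follows from (6), the definition of $\Phi^*_m$, and $\varrho(t')\sim d/t'$ as $t'\to\infty$.

*Hypotheses.* Take $g$ from Assumption B and fix an integer $H$, with $H=0$ if $t=0$. Let $\phi=\sum_{|h|\le H}g_h\mathbf e_h$ and $\iota=\int\phi^2/g$. Note that $\iota\to1$ as $H\to\infty$.

Fix a small $\varepsilon>0$ and an integer $I$. Let $b_1,\dots,b_I$ be i.i.d. with finitely many values in $A$, and put $j_i=j_0+i(2H+1)$ and $z_0=(d^{1/2}+d^{-1/2})/2$. Define $f$ by replacing the following coefficients of $g$:
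$$f_{j_i+h}=\sqrt{\alpha_{j_i}}\,\big(b_ig_h+z_0\mathbf 1\{h\ne0\}\big),\qquad |h|\le H,\ 1\le i\le I.\tag{7}$$
For $h\ne0$ we have $|b_ig_h|\le d^{1/4}/2<(d^{1/2}-d^{-1/2})/2$, so $z_0+b_ig_h$ stays in a compact subset of the interior of $A$. Also $\|f-g\|_\infty\to0$. Hence $f\in\mathcal F$ for large $m$. Put
$$\lambda=\varepsilon+2\operatorname{Re}\sum_{i=1}^I\frac{\eta_i}{b_i}\mathbf e_{j_i},\qquad 2\gamma_{j_i}\eta_i^2=\frac{r-2\varepsilon^2}{I\,\mathbb E|b_1|^{-2}} .$$
Then $\lambda\ge0$ for large $m$, and $\lambda\star f$ does not depend on the $b_i$.

Apply Lemma 8 with components $b_i$ and frequency sets $\{j_i\}$. Only the constraint $\|\lambda\|_\gamma^2\le r$ can fail. By Chebyshev's inequality, $\mathbb P(G_i)\ge1-\varepsilon$ once $I$ is large in terms of $\varepsilon,r,d$. Thus
$$R_{n,m}\ge(1-\varepsilon-o(1))(r-2\varepsilon^2)\,c_{j_0}\min_{i,\,b_{-i}}\frac{\operatorname{mmse}(1/b_i\mid Y_1,\dots,Y_m)}{\mathbb E|b_1|^{-2}},\tag{8}$$
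where the other components $b_{-i}$ are held fixed. The density $f$ depends on $b_i$ only through the summand $2\sqrt{\alpha_{j_i}}\operatorname{Re}(b_i\phi\,\mathbf e_{j_i})$.

*Case $t<\infty$.* By Lemma 9 and the Riemann–Lebesgue lemma, the limit experiment is the observation of $\sqrt{\iota t}\,b_i+Z$. Let $\pi$ be a finitely supported prior whose Bayes risk in the problem defining $\varrho(\iota t)$ is at least $\varrho(\iota t)-\varepsilon$. Give $b_i$ the law proportional to $|b|^2\pi(db)$. Since $|b|^2|\delta-1/b|^2=|b\delta-1|^2$, the quotient in (8) converges to that Bayes risk.

*Case $t=\infty$.* Take $b_i=b^\circ+(m\alpha_{j_0})^{-1/2}z_i$, where $b^\circ$ is interior to $A$ and $z_i$ has a fixed finitely supported law. By Lemma 9, $m\alpha_{j_0}$ times the quotient converges to $|b^\circ|^{-2}\operatorname{mmse}(z_1\mid\sqrt\iota\,z_1+Z)$. This approaches $d/\iota$ when $|b^\circ|^2\downarrow1/d$ and the law of $z_1$ approximates a Gaussian law of large variance.

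In both cases let $\varepsilon\to0$ and, if $t>0$, let $H\to\infty$. Lemma 7 and (6) give $R_{n,m}\ge(1-o(1))r\Phi_m^*$. ∎

### A.2. Proof of Theorem 2

In case (c) Theorem 1 applies. Here $c_j=\alpha_j^{q/a}$ and the points $m\alpha_j$ become dense in $(0,\infty)$, so Lemma 7 gives the stated value. The upper bounds in (a) and (b) are proved in Section B.1.

For the lower bounds, let $\lambda>0$ be a trigonometric polynomial with $u:=r-\|\lambda\|_\gamma^2>0$. Put $\mu=\lambda_0$ and $f=g^{(c)}$ with $d^{-1/2}<c<1/2$. We use case (ii) of Lemma 10. Let $\Sigma_L=T_L(1/\ell)^{-1}$ and $\sigma^2(x)=\mu c^{-2}x^{2a}$. Szegő's theorem on Toeplitz eigenvalues gives $L^{-1}\operatorname{tr}\Sigma_L\to\int\ell=\mu$. For the prior $\theta\sim\mathcal{CN}(0,e\Sigma_L/\mu)$ we therefore have, as $L\to\infty$,
$$\frac{\mathbb E\|\theta\|^2}L\to e,\qquad \frac{M_x^-(\Pi)}L=\frac{e\sigma^2(x)}{e+\sigma^2(x)}\,\frac{\operatorname{tr}\Sigma_L}{\mu L}\to\frac{e\sigma^2(x)}{e+\sigma^2(x)} .$$
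Take $e(x)=\sigma^2(x)((y/x)^q-1)_+$, with $y$ determined by $2\int x^{2p}e=u$. Direct integration shows that $2\int x^{2s}e\sigma^2/(e+\sigma^2)$ equals $P(\mu,u)$ with $d$ replaced by $c^{-2}$.

Approximate $e$ from below by step functions, and the Gaussian priors by finitely supported ones. Then let $c\downarrow d^{-1/2}$. Lemma 10 yields
$$R_{n,m}\ge\frac{\bar V(\lambda)-o(1)}m+k^{-2q}\big(P(\mu,u)-o(1)\big).$$
Constant $\lambda$ give (b). For (a), pass to a subsequence along which $mk^{-2q}$ converges in $[0,\infty]$. The polynomials considered are $\|\cdot\|_\gamma$-dense in $\Lambda$, as one sees from the Fejér means of $(1-\eta)\lambda+\eta\sqrt r/2$. Both terms are continuous in this norm, which proves the lower bound in (a). ∎

### A.3. Proof of Theorem 3

The functions $Q_L$ and $Q$ are non-decreasing in $x$, in $e$ and in the noise covariances. They are concave in $e$, because Bayes risks are concave in the prior. They lie between $0$ and $e$, and hence are 1-Lipschitz in $e$. Estimating sub-blocks separately shows that $Q_{LL'}\le Q_L$, so $Q_{L!}\downarrow Q$.

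**Lower bound.** Let $(\lambda,f,u,e)$ be admissible in the definition of $K(\tau)$, and let $\eta>0$ be small. Choose $c>d^{-1/2}$ with $2c\sum_{j\ge1}j^{-a}<1$, and put
$$f^1=(1-\eta)f+\eta\Big(1+c\sum_{j\ne0}\sqrt{\alpha_j}\,\frac{f_j}{|f_j|}\mathbf e_j\Big).$$
This density is continuous and inner in the sense of Lemma 10. Let $\lambda^1$ be a Fourier partial sum of high degree of $(1-\eta)\lambda+\eta^2$. Since $p>1/2$, both $\lambda^1-(1-\eta)\lambda$ and $f^1-(1-\eta)f$ have positive infimum.

If $q=a$, make one more change at a large fixed frequency $j$. Set $2\gamma_j|\lambda^1_j|^2=(1-\eta)u$, and move $|f^1_j|^2$ to just above $\alpha_j/d$. This preserves the positive infima and increases $V$ by nearly $(1-\eta)\,d\,u$.

With $\sigma=(1-\eta)^{-1/a}$, comparison of covariances gives $Q_{\lambda^1,f^1}(\sigma x,\cdot)\ge Q_{\lambda,f}(x,\cdot)$. Put $e^1(x)=(1-\eta)\sigma^{-2p-1}e(x/\sigma)$. Then
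$$\|\lambda^1\|_\gamma^2+2\int x^{2p}e^1\le(1-\eta)r+O(\eta^2)<r,$$
and concavity gives
$$\int x^{2s}Q_{\lambda^1,f^1}(x,e^1(x))\,dx\ge(1-\eta)\sigma^{-2q}\int x^{2s}Q_{\lambda,f}(x,e(x))\,dx .$$
Divide the support of $e^1$ into short intervals on which it is constant. On each, take the prior that Lemma 11 provides at the left endpoint. By monotonicity in $x$, the resulting integral in Lemma 10(i) is at least the last left-hand side, up to an arbitrarily small error. Letting $\eta\to0$ gives $\liminf k^{2q}R_{n,m}\ge K(\tau)$. In particular $K(\tau)<\infty$, by the upper bound in (1).

**Upper bound.** Fix $\varepsilon\in(0,1)$. Choose a grid $x_l=x_0(1+\varepsilon)^l$ and an index $l_*$ with
$$x_0^D\le\varepsilon,\qquad d\tau^2x_0^{2(a-q)}\le d\chi+\varepsilon,\qquad x_{l_*}^{-2q}\le\varepsilon .$$
Put $\Delta_l=2(x_{l+1}-x_l)$ for $0\le l<l_*$, and $\varepsilon'=\varepsilon/(1+\sum_l\Delta_l)$. We first construct an estimator for a neighbourhood of a given pair $(\lambda^*,f^*)\in\Lambda\times\mathcal F$ with $\lambda^*\ne0$. Write $Q=Q_{\lambda^*,f^*}$.

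*Step 1: a Lagrange multiplier.* Let
$$F(r')=\max\Big\{d\chi u+\sum_l\Delta_lx_{l+1}^{2s}Q(x_{l+2},e_l):\ u,e_l\ge0,\ u+\sum_l\Delta_lx_l^{2p}e_l\le r'\Big\}.$$
For $r'=r-\|\lambda^*\|_\gamma^2$, the step function equal to $(1+\varepsilon)^{-6p-2}e_l$ on $[x_{l+2},x_{l+3})$ is admissible for $K(\tau)$. Moreover $F$ is Lipschitz, with a constant independent of $(\lambda^*,f^*)$. By concavity of $Q$ in $e$, some $r'>r-\|\lambda^*\|^2_\gamma$ therefore satisfies
$$\chi V(\lambda^*,f^*)+F(r')\le(1+\varepsilon)^{6p}K(\tau)+\varepsilon.\tag{9}$$
Duality for this concave program gives $\nu\ge d\chi$ and $w_l\ge0$ with
$$\nu r'+\sum_l\Delta_lw_l=F(r'),\qquad x_{l+1}^{2s}Q(x_{l+2},e)\le w_l+\nu x_l^{2p}e\quad\text{for all }e\ge0 .$$
For a suitable $L$, the last inequalities hold for $Q_L$ with $w_l+\varepsilon'$ and $\nu+\varepsilon'$ in place of $w_l$ and $\nu$. On a large interval $[0,\bar e]$ this follows from Dini's theorem. Beyond $\bar e$ it follows because $Q_L(x,e)/e$ is non-increasing in $e$.

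*Step 2: block rules.* There are rules $\delta_l$ in the experiment (5) at $x=x_{l+2}$, and numbers $\nu_{l,i}\ge0$ with $\sum_i\nu_{l,i}=L(\nu+\varepsilon')$, such that
$$x_{l+1}^{2s}\,\mathbb E_{\theta,b}\|\delta_l-\theta\|^2\le L(w_l+\varepsilon')+x_l^{2p}\sum_{i=1}^L\nu_{l,i}|\theta_i|^2\qquad\text{for all }(\theta,b).\tag{10}$$
On a finite parameter set, and with arbitrarily small slack, this follows from Step 1 and the minimax theorem, with the pair $(\delta_l,(\nu_{l,i})_i)$ as the statistician's strategy. View rules as elements of $\mathbb L^2(\mathbb P_{0,b})$ for one fixed $b$. Each inequality then defines a closed convex set of pairs, and the one at $(0,b)$ defines a bounded set. Weak compactness gives (10) for all parameters.

Now project $\delta_l$ onto the ball of radius $\sqrt d(\|X\|+M)$. This ball contains $\theta$ unless $\|x^a\xi\|>M$. If it does not contain $\theta$, the new loss is at most $4\|\theta\|^2$. For large $M$, (10) thus persists with each $\nu_{l,i}$ increased by $\varepsilon'$, and $\|\delta_l\|\le C(1+\|X\|)$.

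*Step 3: transfer to the data.* Consider $L$ consecutive frequencies, the first of which is $xk$ with $x\in[x_l,x_{l+1}+o(1)]$. On this block put $\theta_j=k^{p+1/2}\lambda_j$ and $b_j=f_j/\sqrt{\alpha_j}$. The vectors
$$(k^{p+1/2}\hat\ell_j/\sqrt{\alpha_j})_j,\qquad(\hat f_j/\sqrt{\alpha_j})_j$$
have means $(\theta_jb_j)_j$ and $b$. Add independent Gaussian noise with covariances $(x_{l+2}^{2a}-x^{2a})T_L(\lambda^*\star f^*)$ and $\tau^2(x_{l+2}^{2a}-x^{2a})T_L(f^*)$. Then estimate $(\lambda_j)_j$ by $k^{-p-1/2}\delta_l$.

Suppose that $(\lambda,f)\to(\lambda^*,f^*)$ in $\mathbb L^2\times\mathbb L^2$ as $n,m\to\infty$. The coefficients $\ell_{j+j'}$, $f_{j+j'}$ and $f_j$ tend to zero on the block. By the central limit theorem the total noise therefore converges in law to that of (5) at $x_{l+2}$. Because of the added non-degenerate Gaussian part, it converges in total variation.

The noise has bounded fourth moments, and the loss is at most $C(1+\|\theta\|^2+\|\text{noise}\|^2)$. So the risk differs from the Gaussian one by $o(1)(1+\|\theta\|^2)$. The sequences of parameters and blocks were arbitrary. Hence, on some neighbourhood of $(\lambda^*,f^*)$ and for large $n$, (10) holds for the data in all blocks, after increasing $w_l$ and each $\nu_{l,i}$ by a further $\varepsilon'$.

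*Step 4: assembling the estimator.* Cover $[x_0k,x_{l_*}k)$ by consecutive blocks of length $L$, and assign the rule $\delta_l$ to those starting in $[x_lk,x_{l+1}k)$. Shift the whole arrangement by a uniform random integer $S\in\{0,\dots,L\lfloor\sqrt k\rfloor-1\}$. Estimate $\lambda_j$ by $\hat\ell_j\hat\psi^*_j$ below the blocks and by $0$ above them.

Choose $J$, and shrink the neighbourhood, so that on it $\sum_{|j|\ge J}\gamma_j|\lambda_j|^2\le r'$. By (2) and Lemma 12(ii) we may also assume that the frequencies $|j|<J$ contribute at most $\chi V(\lambda^*,f^*)+\varepsilon$ to $k^{2q}$ times the risk. Given $S$, by (2), (3) and Step 3 the other frequencies contribute at most
$$\sum_l\Delta_lw_l+C\varepsilon+o(1)+\sum_{|j|\ge J}\beta(|j|-S)\,\gamma_j|\lambda_j|^2 .$$
Here $C$ does not depend on $\varepsilon$. The function $\beta$ equals the enlarged $\nu_{l,i}$ on the unshifted blocks, $d\chi+\varepsilon$ below them and $\varepsilon$ above them. Its mean over each block is at most $\nu+3\varepsilon$, so $\mathbb E\beta(|j|-S)\le\nu+3\varepsilon+o(1)$ uniformly in $j$. By (9), on the neighbourhood the risk is at most
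$$k^{-2q}\big((1+\varepsilon)^{6p}K(\tau)+C\varepsilon+o(1)\big).\tag{11}$$
On all of $\Lambda\times\mathcal F$ it is $O(k^{-2q})$, by the growth bound on $\delta_l$.

If $\lambda^*=0$, use the rules designed for a small constant intensity $\mu$, for which (9) holds with $r'=r$. Add noise with the full covariance $x_{l+2}^{2a}\mu I$ to the first vector. The same argument gives (11).

*Step 5: localization.* The set $\Lambda\times\mathcal F$ is compact in $\mathbb L^2\times\mathbb L^2$, so finitely many of these neighbourhoods cover it. Set aside $\lfloor\sqrt n\rfloor$ processes and $\lfloor\sqrt m\rfloor$ errors. They estimate each coefficient of $(\lambda,f)$ uniformly consistently, and hence, by compactness, the pair itself. Using a Lebesgue number of the cover, we can select a neighbourhood that contains $(\lambda,f)$ with probability tending uniformly to 1. Apply its estimator to the remaining data. By independence, (11) now holds on the whole class. Let $\varepsilon\to0$. ∎

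### A.4. Auxiliary results

**Lemma 7.** *The function $\varrho$ is positive, continuous and non-increasing. It satisfies $\varrho(0)=1$, $\varrho(t)\le d/t$, and $t\varrho(t)\to d$ as $t\to\infty$. For each $t$ there is a rotation invariant least favourable prior, and finitely supported priors come arbitrarily close to its Bayes risk. Estimators $\hat\psi_j^*$ satisfying (3) exist.*

*Proof.* Projection onto the disc of radius $\sqrt d$ reduces the loss, so we restrict attention to rules with values in that disc. Their risk functions are equicontinuous in $(t,b)$. This gives continuity of $\varrho$. Together with the minimax theorem and averaging over rotations, it also gives the claims on priors. Monotonicity follows by adding noise. The uniform prior on $\{\pm1\}$ gives $\varrho>0$ and $\varrho(0)\ge1$, and the rule $\delta=0$ gives $\varrho\le1$.

The identity $|z\bar y-1|^2-|y-z|^2=(1-|y|^2)(1-|z|^2)$ shows, after scaling, that
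$$\Big|\frac{z\,\bar y}{\max(|y|^2,\kappa^2)}-1\Big|\le\frac{|y-z|}{\max(|y|,\kappa)}\qquad\text{whenever }|z|\ge\kappa>0.\tag{12}$$
Taking $\kappa^2=1/d$ gives $\varrho(t)\le d/t$. Conversely, let $b=b^\circ+t^{-1/2}z$, with $b^\circ$ interior to $A$ and $z$ finitely valued. Then $t$ times the Bayes risk tends to $|b^\circ|^{-2}\operatorname{mmse}(z\mid z+Z)$, which can be made arbitrarily close to $d$.

To construct $\hat\psi^*$, fix $T>0$. If $m\alpha_j>T$, put $\hat\psi_j^*=\overline{\hat f_j}/\max(|\hat f_j|^2,\alpha_j/d)$. By (12), $\mathbb E|f_j\hat\psi_j^*-1|^2\le d/(m\alpha_j)$.

By equicontinuity there is a finite family of continuous rules that contains, for each $t\le T$, a rule $\delta$ with maximum risk at most $(1+1/T)\varrho(t)$. If $j>0$ and $t=m\alpha_j\le T$, put $\hat\psi_j^*=\alpha_j^{-1/2}\delta(\sqrt m\hat f_j)$. For such $j$ both $|f_j|^2$ and $|f_{2j}|^2$ are at most $dT/m$. Hence $\sqrt m(\hat f_j-f_j)$ converges in law to $Z$ along every sequence of such pairs $(j,f)$. Letting $T=T_m\to\infty$ slowly enough, with $T_m=o(m)$, gives (3). ∎

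**Lemma 8.** *Let $z=(z_i)$ have finitely many independent, finitely valued components, and let each $z$ determine functions $(\lambda^z,f^z)$. Let $S_i$ be disjoint sets of positive frequencies. Let $G_i$ be the set of $z_{-i}$ such that $(\lambda^z,f^z)\in\Lambda\times\mathcal F$ for every value of $z_i$. Let $\mathcal B_i(z_{-i})$ be the Bayes risk for the loss $2\sum_{j\in S_i}\omega_j|\tilde\lambda_j-\lambda^z_j|^2$ when $z_{-i}$ is known. Then*
$$R_{n,m}\ge\sum_i\mathbb P(G_i)\min_{z_{-i}\in G_i}\mathcal B_i(z_{-i}).$$

*Proof.* Bound the maximum risk below by the prior integral of the risk over those $z$ for which $(\lambda^z,f^z)$ lies in the class. Split the loss over the sets $\pm S_i$, and in the $i$-th term keep only $z_{-i}\in G_i$. ∎

**Lemma 9.** *Let $g\in\mathbb L^2$ with $\inf g>0$, and let $\|g^\nu-g\|_\infty\to0$. Let $h^\nu_z$ be real functions with $\|h_z^\nu\|_\infty=o(\sqrt\nu)$ and $\int h_z^\nu h_{z'}^\nu/g\to\Gamma(z,z')$. Observe $\nu$ independent Poisson processes with intensity $g^\nu+\nu^{-1/2}h_z^\nu$ or, if these functions and $g^\nu$ are densities, an i.i.d. sample of size $\nu$.*

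*Then the log-likelihood ratios with respect to $g^\nu$ converge in finite-dimensional law to $W_z-\Gamma(z,z)/2$, where $W$ is centred Gaussian with covariance $\Gamma$. For a finitely supported prior and convergent estimands, the quadratic Bayes risks converge to that of this Gaussian experiment.*

*Proof.* The first claim follows from the second-order expansion of $\log(1+\nu^{-1/2}h^\nu_z/g^\nu)$ and Lindeberg's theorem. With likelihood ratios $L_z$, the Bayes risk is $\mathbb E\min_y\sum_z\pi_zL_z\|y-\theta_z\|^2$. The integrand is continuous and bounded by $C\sum_zL_z$. The $L_z$ are uniformly integrable because their limits have mean one. ∎

By the same formula and Fatou's lemma, Bayes risks in a Gaussian shift experiment are weakly lower semicontinuous in the prior. A Gaussian prior may thus be replaced, at arbitrarily small loss, by a finitely supported one with no larger second moments.

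For $\ell$ and $f$ bounded away from zero, let $M_x^-(\Pi)$ be defined like $M_x(\Pi)$, but with the covariances $T_L(1/\ell)^{-1}$ and $T_L(1/f)^{-1}$ in (5). Call $f\in\mathcal F$ *inner* if $\inf f>0$ and $d^{-1}<|f_j|^2/\alpha_j<d$ for all $j$.

**Lemma 10.** *Let $\lambda>0$ be a trigonometric polynomial and let $f$ be inner. On each of finitely many disjoint compact intervals in $(0,\infty)$ fix a length $L_x$ and a finitely supported prior $\Pi_x$, both constant in $x$ on that interval. Suppose that $\|\lambda\|_\gamma^2+2\int x^{2p}L_x^{-1}\mathbb E_{\Pi_x}\|\theta\|^2dx<r$. Assume either*

*(i) $a>1$ and $\tau_{n,m}\to\tau\in(0,\infty)$, or*

*(ii) $f=g^{(c)}$ and $b=(c,\dots,c)$ under every $\Pi_x$, so that $X'$ plays no role.*

*Then*
$$R_{n,m}\ge\frac{V(\lambda,f)-o(1)}m+k^{-2q}\Big(2\int x^{2s}\frac{M_x^-(\Pi_x)}{L_x}dx-o(1)\Big).$$

*Proof.* We apply Lemma 8. One component is a finitely valued random real trigonometric polynomial $h$ with $h_0=0$ and degree at most $H$, where $H\ge\deg\lambda$ is fixed. For $|j|\le H$ put
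$$f_j^z=f_j+m^{-1/2}h_j,\qquad\lambda_j^z=\lambda_jf_j/f_j^z .$$
Dilate each interval by $k$ and fill it with consecutive blocks of length $L_x$. Each block receives an independent component $(\theta,b)\sim\Pi_x$, and on it $\lambda_j^z=k^{-p-1/2}\theta_j$ and $f_j^z=\sqrt{\alpha_j}\,b_j$. All other coefficients are unchanged.

Uniformly in $z$ we have $\|\lambda^z-\lambda\|_\infty\to0$, since $p>1/2$. Also $\|f^z-f\|_\infty\to0$ in both cases. So for large $n,m$ only the ellipsoid constraint can fail. A single block changes $\|\lambda^z\|^2_\gamma$ by $O(1/k)$, and the law of large numbers gives $\min_i\mathbb P(G_i)\to1$.

Consider a block with $j/k\to x$. On it $\sqrt n\,\ell^z_j\to x^{-a}\theta_jb_j$, and in case (i) $\sqrt mf_j^z\to\tau^{-1}x^{-a}b_j$. For $h_y=2\operatorname{Re}\sum_jy_j\mathbf e_j$, the sum being over the block, the Riemann–Lebesgue lemma gives $\int h_yh_{y'}/g\to2\operatorname{Re}\,y^*T_L(1/g)y'$ for $g\in\{\ell,f\}$. By Lemma 9 the block contributes $2k^{-2q-1}(x^{2s}M_x^-(\Pi_x)+o(1))$. This holds along every sequence of blocks and values of the other components, hence uniformly. Summation gives the integral.

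The intensity $\ell^z$ does not depend on $h$, and $\sqrt m(\lambda_j^z-\lambda_j)\to-\lambda_jh_j/f_j$ for $|j|\le H$. The limit experiment for $h$ is the Gaussian shift with $\Gamma(h,h')=\int hh'/f$. Under increasingly flat Gaussian priors, the Bayes risk for a real functional $\int h\varphi$ tends to $\sup_h(\int h\varphi)^2/\Gamma(h,h)$. As $H\to\infty$ this tends to $\operatorname{Var}\varphi(Y_1)$, as one sees by taking partial sums of $f\cdot(\varphi-\mathbb E\varphi(Y_1))$ for $h$. The variances of the real and imaginary parts of $\mathbf e_{-j}(Y_1)$ add up to $1-|f_j|^2$. This gives the term $V(\lambda,f)$. ∎

**Lemma 11.** *Let $\ell$ and $f$ be continuous and positive, and let $0<x'<x$, $e\ge0$ and $\varepsilon>0$. There are a length $L'$ and a finitely supported prior $\Pi'$ on $\mathbb C^{L'}\times A^{L'}$ with $\max_i\mathbb E|\theta_i|^2\le e$ and $M_x^-(\Pi')\ge L'(Q(x',e)-3\varepsilon)$.*

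*Proof.* Both experiments are Gaussian observations of $v=((\theta_ib_i)_i,b)$. Their precision matrices are $x^{-2a}\mathcal J_L$ and $x^{-2a}\mathcal J_L^-$, where
$$\mathcal J_L=\operatorname{diag}\big(T_L(\ell)^{-1},\tau^{-2}T_L(f)^{-1}\big),\qquad\mathcal J_L^-=\operatorname{diag}\big(T_L(1/\ell),\tau^{-2}T_L(1/f)\big).$$
Precisions of independent observations add, and a larger precision gives a smaller Bayes risk. Since $\ell$ and $f$ are bounded, some $\eta>0$ satisfies $x^{-2a}(\mathcal J_L+2\eta I)\preceq x'^{-2a}\mathcal J_L$ for all $L$.

*Step 1: the excess precision sits at the ends.* We claim that there are $H$ and $C_0$ such that, for all $L\ge2H$,
$$\mathcal J_L^-\preceq\mathcal J_L+\eta I+C_0E_H.\tag{13}$$
Here $E_H$ projects onto the first and last $H$ positions in both parts of $v$.

Let $g\in\{\ell,f\}$, and identify $z\in\mathbb C^L$ with $\sum_iz_i\mathbf e_i$. Then
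$$z^*T_L(g)^{-1}z=\sup_{y\in\mathbb C^L}\int\big(2\operatorname{Re}(\bar yz)-g|y|^2\big).$$
Hence $G=T_L(1/g)-T_L(g)^{-1}$ satisfies $0\preceq G\preceq\|1/g\|_\infty I$. Choose a real trigonometric polynomial $\varphi$ of some degree $H$ with $g(\varphi-1/g)^2\le\eta'$. If $z$ vanishes at the first and last $H$ positions, then $y=\varphi z$ is allowed in the supremum, and so $z^*Gz\le\eta'\|z\|^2$. Splitting a general $z$ into its central and end parts gives (13) for small $\eta'$.

*Step 2: auxiliary observations.* Fix an integer $N$ and a large $L$. Take a prior $\Pi$ with $\max_i\mathbb E|\theta_i|^2\le e$ and $M_{x'}(\Pi)\ge L(Q(x',e)-\varepsilon)$. For $1\le h\le N$ let $I_h=\{(h-1)H+1,\dots,L-(h-1)H\}$, and let $v_h$ be the part of $v$ at the first and last $H$ positions of $I_h$. Consider the following observations, with independent noises:

* $O_0$ consists of (5) and an observation of $v$ with precision $x^{-2a}\eta I$;
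* $O_h$ observes $v_h$ with precision $x^{-2a}\eta I$;
* $S_h$ observes $v_h$ with precision $x^{-2a}C_0I$.

Put $\mathcal A_h=\sigma(O_0,\dots,O_h)$. The $v_h$ occupy disjoint positions, so the choice of $\eta$ gives $\operatorname{mmse}(\theta\mid\mathcal A_h)\ge M_{x'}(\Pi)$ for all $h\le N$. Let $\Pi_h$ be the marginal of $\Pi$ on $I_h$. Restrict $O_0$ to $I_h$ and apply (13) with length $|I_h|$. This gives
$$M_x^-(\Pi_h)\ge\operatorname{mmse}(\theta_{I_h}\mid\mathcal A_{h-1},S_h)\ge\operatorname{mmse}(\theta\mid\mathcal A_{h-1},S_h)-2NHe .$$
It therefore suffices to find $N$, independent of $L$ and $\Pi$, and some $h\le N$ with
$$\mathbb E\big\|\mathbb E[\theta\mid\mathcal A_{h-1},S_h]-\mathbb E[\theta\mid\mathcal A_{h-1}]\big\|^2\le\varepsilon L.\tag{14}$$
Then $\Pi'=\Pi_h$ works once $\varepsilon L\ge2NHe$.

*Step 3: proof of (14).* Let $\bar\theta=\theta\,\mathbf 1\{\|x^a\xi\|\le M\sqrt L\}$ and $\Omega=\sqrt d(\|X\|+M\sqrt L)$. Then $\Omega$ is $\mathcal A_0$-measurable, $\|\bar\theta\|\le\Omega$, and $\mathbb E\Omega^2\le C_ML$. By independence and Markov's inequality, $\mathbb E\|\theta-\bar\theta\|^2\le CL/M^2$. Put
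$$\zeta_h=\bar\theta-\mathbb E[\bar\theta\mid\mathcal A_{h-1}],\qquad\Delta_h=\mathbb E[\zeta_h\mid\mathcal A_{h-1},S_h],\qquad\Delta_h'=\mathbb E[\zeta_h\mid\mathcal A_h].$$
The $\Delta_h'$ are martingale increments, so some $h\le N$ has $\mathbb E\|\Delta_h'\|^2\le\mathbb E\Omega^2/N$.

Let $\varphi_S$ and $\varphi_O$ be the noise densities of $S_h$ and $O_h$ on $\mathbb C^{4H}$. The Fourier transform of $\varphi_O$ has no zeros, so by Wiener's theorem its translates span a dense subspace of $\mathbb L^1$. Given $\varepsilon_1>0$, there is thus a finite signed measure $\kappa$ with $\|\varphi_S-\kappa*\varphi_O\|_1\le\varepsilon_1$.

Convolve this approximation with the vector measure $\mathbb E[\zeta_h\mathbf 1\{v_h\in\cdot\}\mid\mathcal A_{h-1}]$ and take $\mathbb L^1$-norms. We obtain
$$\mathbb E[\|\Delta_h\|\mid\mathcal A_{h-1}]\le2\varepsilon_1\Omega+\|\kappa\|\,\mathbb E[\|\Delta'_h\|\mid\mathcal A_{h-1}].$$
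Since $\|\Delta_h\|\le2\Omega$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\Delta_h\|^2\le2\,\mathbb E[\Omega\|\Delta_h\|]\le\big(4\varepsilon_1+2\|\kappa\|N^{-1/2}\big)C_ML .$$
The left side of (14) is at most $2\mathbb E\|\Delta_h\|^2+2\mathbb E\|\theta-\bar\theta\|^2$. Choosing first $M$, then $\varepsilon_1$, then $N$ proves (14). ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Theorems 4 and 5

Let $\hat\psi$ be either of the two choices. Put $\vartheta_j=\lambda_jf_j\hat\psi_j$ and $\rho_j=\sup_{f\in\mathcal F}\mathbb E|f_j\hat\psi_j-1|^2$. Lemma 12 gives
$$\mathbb E|\vartheta_j|^2\le C|\lambda_j|^2,\qquad\mathbb E|\hat\psi_j|^2\le(1+\sqrt{\rho_j})^2\frac d{\alpha_j},\qquad\mathbb Eu_i\le\frac Cn(i+1)^{2D-2}\log(i+2).$$
Fix $M$. Since $k\le n^{1/3}$, all blocks with $i^2\le Mk$ enter $\hat\lambda$ for large $n$. To these we apply the first bound of Lemma 13. The remainders add up to $O(k^{D-1/8}\log k/n)=o(k^{-2q})$. By the second bound, all other blocks, including those set to zero, contribute at most $C(Mk)^{-2q}+C/n$ to $\mathbb E\|\hat\lambda-\vartheta\|_\omega^2$.

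As $M$ is arbitrary, for any union $S$ of blocks and any numbers $w_i\in[0,1]$ we get
$$\mathbb E\|\hat\lambda-\vartheta\|_S^2\le\sum_{B_i\subset S}\Big((1-w_i)^2\,\mathbb E\|\vartheta\|_{B_i}^2+w_i^2\lambda_0\,\mathbb Ev_i\Big)+o(k^{-2q}),\tag{15}$$
uniformly over $\Lambda\times\mathcal F$.

*The rate, and case (c).* The choice $w_i=\mathbf 1\{i^2\le k\}$ gives $\mathbb E\|\hat\lambda-\vartheta\|_\omega^2=O(k^{-2q})$. Moreover $\mathbb E\|\vartheta-\lambda\|_\omega^2\le r\sup_jc_j\rho_j$. This is $O(\Phi_m)$ for both choices, and at most $(1+o(1))r\Phi_m^*$ for $\hat\psi^*$. The triangle inequality proves the rate in Theorem 5 and case (c) of Theorem 4.

*Cases (a) and (b).* Let $J$ be a fixed square number, with $J=1$ in case (b). Put $S=\{|j|\ge J\}$ and $u_J(\lambda)=r-\sum_{|j|<J}\gamma_j|\lambda_j|^2$. Define $\Delta=r\sup_{j\ge J}c_j\rho_j$, which bounds $\mathbb E\|\vartheta-\lambda\|_S^2$. Then $\Delta\le CJ^{2(a-q)}/m$ in case (a), and $\Delta=o(k^{-2q})$ in case (b).

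On $|j|<J$, use (15) with $w_i=1$ and Lemma 12(ii). The risk there is at most $\bar V(\lambda)/m+o(m^{-1}+k^{-2q})$ in case (a), and $o(k^{-2q})$ in case (b).

Suppose first that $\tau_{n,m}\to0$. On $S$ take $w_i=(1-(i^2/(yk))^q)_+$ with fixed $y>0$. For $j\in B_i$ we have $(1-w_i)^2\omega_j\le(yk)^{-2q}\gamma_j$. So the first terms in (15) add up to at most $((yk)^{-q}\sqrt{u_J(\lambda)}+\sqrt\Delta)^2$. Since $\rho_j\to0$ uniformly for $|j|\le2yk$, the second terms add up to at most
$$k^{-2q}\Big(2d\lambda_0\int_0^yx^{D-1}(1-(x/y)^q)^2dx+o(1)\Big).$$
By compactness, finitely many values of $y$ approximate the infimum in (4) uniformly over $[0,\sqrt r]\times[0,r]$. Therefore
$$\mathbb E\|\hat\lambda-\lambda\|_S^2\le k^{-2q}\big(P(\lambda_0,u_J(\lambda))+o(1)\big)+C\big(k^{-q}\sqrt\Delta+\Delta\big).$$
This proves the upper bound in case (b).

If in case (a) $\tau_{n,m}$ stays away from zero, then $k^{-2q}=o(1/m)$, and the risk on $S$ is at most $2\Delta+o(1/m)$. In case (a) we thus always have
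$$\mathbb E\|\hat\lambda-\lambda\|_\omega^2\le\frac{\bar V(\lambda)}m+k^{-2q}P(\lambda_0,u_J(\lambda))+\big(CJ^{a-q}+o(1)\big)\big(m^{-1}+k^{-2q}\big).$$
Divide by $m^{-1}+k^{-2q}$ and pass to a subsequence along which $mk^{-2q}$ converges in $[0,\infty]$. The limit of the first two terms is continuous on the $\mathbb L^2$-compact set $\Lambda$, because $q>a$. It decreases as $J\to\infty$, with $u_J(\lambda)\downarrow r-\|\lambda\|_\gamma^2$. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the supremum of the limit. This proves the upper bound in case (a). Together with the lower bounds in Section A.2, efficiency follows. ∎

### B.2. Proof of Theorem 6

Let $\beta=q/a<1$. By Lemma 7, $t^\beta\varrho(t)$ attains its maximum at some $t\in(0,\infty)$. Choose $j_1$ with $m\alpha_{j_1}\to t$. Define $f^b$ by (7) with the single centre $j_1$, with $b_1=b$, $H=\lfloor\log m\rfloor$ and $g=g^{(c)}$, $c=d^{-1/2}$. Fix $r>0$ and $d'\ge d$, and put
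$$\lambda^b=2\sqrt d\,\eta+2\operatorname{Re}(\eta b^{-1}\mathbf e_{j_1}),\qquad 2\gamma_{j_1}\eta^2=\sigma:=rd'/2 .$$
For $|b|\ge d^{-1/2}$ we have $\lambda^b\ge0$ and $\|\lambda^b\|^2_\gamma\to\sigma|b|^{-2}$. For $b\in A$ and large $m$, $f^b\in\mathcal F_\alpha^d$. For $b'=\sqrt{d'}$ and large $m$, $(\lambda^{b'},f^{b'})\in\Lambda_\gamma^r\times\mathcal F_\alpha^{d'}$. Indeed $0<g_h\le1/4$ for $h\neq0$, so that $1<z_0+b'g_h<0.8\sqrt{d'}$.

The law of the point processes does not depend on $b$. By Lemma 9 the limit experiment is the observation of $\sqrt t\,b+Z$. With $\delta_m=\tilde\lambda_{j_1}/\eta$,
$$\mathbb E_b\|\tilde\lambda-\lambda^b\|_\omega^2\ge\sigma|b|^{-2}\alpha_{j_1}^\beta\,\mathbb E_b|b\delta_m-1|^2.\tag{16}$$
Use efficiency for radii decreasing to $\sigma|b|^{-2}$, together with Theorem 2(c). This yields $\limsup\mathbb E_b|b\delta_m-1|^2\le\varrho(t)$ for every $b\in A$.

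In particular $\delta_m$ is tight. By Le Cam's third lemma (see [vdV98, Theorem 7.10 and its proof]), along a subsequence it converges in law, under every $b$, to a randomized rule $\delta$ in the limit experiment. By Fatou's lemma $\delta$ is minimax on $A$. It is therefore Bayes for the rotation invariant least favourable prior $\pi$. Strict convexity forces
$$\delta(y)=\mathbb E_\pi[\bar b\mid y]\big/\mathbb E_\pi[|b|^2\mid y]\quad\text{a.s.}$$
Let $b_{\max}\le\sqrt d$ be the largest modulus in the support of $\pi$. As $|y|\to\infty$ the posterior concentrates at $b_{\max}y/|y|$, so $|\delta(y)|\to1/b_{\max}\ge d^{-1/2}$. Consequently $\mathbb E_{b'}|b'\delta-1|^2\ge d'/(2d)$ for all large $d'$.

By (16) and Fatou's lemma, the maximum risk over $\Lambda_\gamma^r\times\mathcal F_\alpha^{d'}$ is at least $(1-o(1))\,rt^\beta d'm^{-\beta}/(4d)$. By Theorem 2(c) and Lemma 7 for $d'$, the minimax risk of that class is at most $(1+o(1))\,r(d')^\beta m^{-\beta}$. The claim follows with $c=t^\beta/(4d)$. ∎

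### B.3. Auxiliary results

**Lemma 12.** *For $\hat\psi\in\{\hat\psi^*,\hat\psi^\circ\}$ and large $m$, uniformly in $f\in\mathcal F$:*

*(i) $\mathbb E|f_j\hat\psi_j-1|^2\le C\min(1,1/(m\alpha_j))$ for all $j$;*

*(ii) $m\,\mathbb E|f_j\hat\psi_j-1|^2\le|f_j|^{-2}-1+o(1)$ for each fixed $j$;*

*(iii) $\mathbb E\max_{j\in B}\alpha_j|\hat\psi_j|^2\le C\log(2|B|)$ for each finite set $B$.*

*Proof.* For $\hat\psi^*$, (i) and (iii) follow from (3). The variables $W_j=\sqrt m|\hat f_j-f_j|$ are uniformly sub-Gaussian by Hoeffding's inequality. Distinguishing whether or not the threshold is passed, we find
$$|f_j\hat\psi^\circ_j|\le1+W_j,\qquad|f_j\hat\psi_j^\circ-1|\le(1+W_j)^2\min\big(1,1/(\sqrt m|f_j|)\big).$$
This gives (i) and (iii) for $\hat\psi^\circ$.

For (ii), let $m$ be large. On $\{W_j\le m^{1/4}\}$ both choices satisfy $|f_j\hat\psi_j-1|\le|\hat f_j-f_j|/|\hat f_j|$, by (12) in the case of $\hat\psi^*$. On this event $|\hat f_j|=(1+o(1))|f_j|$. The complement has exponentially small probability, and the loss on it is $O(m)$. ∎

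**Lemma 13.** *Let $i\le n^{1/4}$ and $B=B_i$, and let $\mathbb E'$ denote expectation given the error sample. Then, for some $c>0$,*
$$\mathbb E'\|\hat w_iU-\vartheta\|_B^2\le\min_{0\le w\le1}\big\{(1-w)^2\|\vartheta\|_B^2+w^2\lambda_0v_i\big\}+C|B|^{3/4}u_i,$$
$$\mathbb E'\|\hat w_iU-\vartheta\|_B^2\le18\|\vartheta\|_B^2+Cu_i\exp(-c|B|^{1/8}).$$

*Proof.* Drop the indices $i$ and $B$, and assume $u>0$, since otherwise both sides vanish. Put $N=|B|\le C\sqrt n$, $\xi=U-\vartheta$ and $T=\hat\ell_0v+N^{3/4}u$. Then $\mathbb E'\|\xi\|^2=\lambda_0v$ and $v\le Nu$.

Let $h$ be a real function with spectrum in $B$ and $\|h\|=1$. Then $\langle\xi,h\rangle$ is the integral of $\varphi_h=n^{-1}\sum_{j\in B}\omega_j\hat\psi_j\bar h_j\mathbf e_{-j}$ against the compensated pooled process, whose intensity is $n\ell$. Since $\|\ell\|_\infty\le\|\lambda\|_2\|f\|_2\le C$, we have
$$n\int\varphi_h^2\,\ell\le Cu,\qquad\|\varphi_h\|_\infty\le\sqrt{v/n}\le C\sqrt{u/N}.$$
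We use the following inequality of Reynaud-Bouret [RB03, Corollary 2]. Let $S$ be the supremum of the absolute values of countably many compensated Poisson integrals, with integrands bounded by $b_0$ and variances at most $v_0$. Then, for all $\epsilon,y>0$,
$$\mathbb P\big(S\ge(1+\epsilon)\mathbb ES+\sqrt{12v_0y}+(1.25+32/\epsilon)b_0y\big)\le e^{-y}.$$
With $\epsilon=N^{-1/2}$ this gives $\|\xi\|\le\sqrt{\lambda_0v}+C\sqrt u(1+y)$ with probability at least $1-e^{-y}$. With the same probability, the Poisson lower tail bound gives $\lambda_0-\hat\ell_0\le\sqrt{2\lambda_0y/n}$. On both events $\|\xi\|^2-T\le u(C\sqrt N(1+y)^2-N^{3/4})$. Integrating, and using $\mathbb E'(T-\|\xi\|^2)=N^{3/4}u$, we get
$$\mathbb E'(\|\xi\|^2-T)_+\le Cu\,e^{-cN^{1/8}},\qquad\mathbb E'\big|\|\xi\|^2-T\big|\le CN^{3/4}u.\tag{17}$$
Now $\|\hat wU\|\le2(\|U\|-\sqrt T)_+$, so $\|\hat wU-\vartheta\|\le3\|\vartheta\|+2(\|\xi\|-\sqrt T)_+$. With (17) this proves the second bound.

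For the first bound, write
$$\|wU-\vartheta\|^2=\big[w^2\|U\|^2-2w(\|U\|^2-T)\big]+2w\big(\langle\vartheta,\xi\rangle+\|\xi\|^2-T\big)+\|\vartheta\|^2 .$$
The weight $\hat w$ minimizes the bracket on $[0,1]$. If $w^\circ$ attains the minimum in the lemma, then
$$\|\hat wU-\vartheta\|^2\le\|w^\circ U-\vartheta\|^2+2\big|\|\xi\|^2-T\big|+2|\hat w-w^\circ|\,|\langle\vartheta,\xi\rangle| .$$
We have $(1-\hat w)\|U\|\le\sqrt T$ and $(1-w^\circ)\|\vartheta\|\le\sqrt{\lambda_0v}$. Hence $|\hat w-w^\circ|\,\|\vartheta\|\le\sqrt T+\|\xi\|+\sqrt{\lambda_0v}$, and the right side has second moment at most $CNu$. Also $\mathbb E'\langle\vartheta,\xi\rangle^2\le Cu\|\vartheta\|^2$. By the Cauchy–Schwarz inequality the last term in the display has expectation at most $C\sqrt Nu$. Together with (17) this proves the first bound. ∎
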